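# How many bins should be used when the density has jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regular histogram with $D$ bins makes a squared error of order $1/D$ at a jump of the density, which suggests about $\sqrt n$ bins and a risk of order $n^{-1/2}$. We show that, once all values of $D$ are allowed, this is never the order of the risk for a positive, piecewise $C^1$ density. We find the true order of the Hellinger risk, for the oracle and for the rules of Akaike and of Birgé and Rozenholc, by a formula which holds for every position of the jumps. For $k$ jumps in general position, the risk is about $n^{-(k+1)/(2k+1)}$ and the number of bins about $n^{k/(2k+1)}$. After normalization, both have limit laws given by a random lattice. Penalized likelihood then selects exactly the oracle with positive probability, but no linear penalty is asymptotically optimal. For Akaike's penalty we obtain the best bound on the asymptotic ratio to the oracle in terms of the largest jump.

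*AMS subject classifications.* Primary 62G07; secondary 62G20, 11J13, 11K60.

*Key words and phrases.* Regular histogram, discontinuous density, penalized maximum likelihood, oracle, Diophantine approximation, random lattice.

## 1 Introduction

For a smooth density, it is well known that a regular histogram built from $n$ observations should have about $n^{1/3}$ bins. What becomes of this rule if the density has a few jumps? At first sight the answer is easy. A bin containing a jump contributes about $1/D$ to the squared error and the stochastic error is about $D/n$. One should therefore take $D\approx\sqrt n$ and accept a risk of order $n^{-1/2}$.

This argument forgets that changing $D$ moves the edges of the bins. Some values of $D$ put an edge very close to every jump, and a procedure which tries all values may find them. The method of Birgé and Rozenholc (2006) is such a procedure. Given an $n$-sample $X_1,\dots,X_n$ on $[0,1]$, with $N_j$ observations in the $j$-th of $D$ equal bins, it selects the maximizer $\hat D$ of

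$$L_n(D)-\operatorname{pen}(D),\qquad L_n(D)=\sum_{j=1}^DN_j\log(DN_j/n),\qquad 1\le D\le n/\log n,\tag{1.1}$$

where $\operatorname{pen}(D)=D-1+(\log D)^{2.5}$. The leading constant of this penalty came from asymptotic theory. The rest was calibrated by comparing the risk with that of the best fixed $D$, the *oracle*, on piecewise polynomial densities with randomly drawn breakpoints.

Our purpose is to determine what the oracle and the selected histogram actually do on such densities. For a density with jumps at $a=(a_1,\dots,a_k)$ which is not a step function, we show that both have a risk of exact order

$$n^{-2/3}+\sup_{q\in\mathbb Z^k\setminus\{0\}}\frac{\|q\cdot a\|}{|q|+n\|q\cdot a\|^2},$$

where $\|\cdot\|$ is the distance to the nearest integer and $|\cdot|$ the Euclidean norm. This is always $o(n^{-1/2})$. For almost every $a$ it equals $n^{-(k+1)/(2k+1)}$ up to logarithmic factors. One jump thus leaves the exponent $2/3$ unchanged, two jumps give $3/5$ and three give $4/7$.

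We then turn to the constants. The ratio of the risk of $\hat D$ to that of the oracle almost never converges. For instance, let the density be proportional to $\rho>1$ on $[a_1,a_2)$ and to $1$ elsewhere. For almost every $(a_1,a_2)$, the ratio has lower limit $1$ and upper limit exactly

$$\kappa(\rho)=\frac{\rho\log\rho-\rho+1}{\rho-1-\log\rho}.\tag{1.2}$$

Section 2 deals with an arbitrary position of the jumps and Section 3 with a typical one. Earlier work is discussed in Section 4, together with the cost of using dyadic partitions only. The proofs are in the Appendix.

## 2 The order of the risk

### 2.1 Densities, histograms and risks

Let $\hat f_D$ be the regular histogram with $D$ bins and $\bar f_D$ its expectation under the density $f$. We set

$$h^2(f,g)=\frac12\int\big(\sqrt f-\sqrt g\big)^2,\qquad K(f,g)=\int f\log(f/g),$$

and

$$R_n(D)=\mathbb E_f\big[h^2(f,\hat f_D)\big],\qquad R_n^*=\inf_{D\ge1}R_n(D)=R_n(D^{opt}),\qquad \hat R_n=\mathbb E_f\big[h^2(f,\hat f_{\hat D})\big].$$

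We shall see that the infimum is attained for large $n$. Ties are broken in favour of the smallest $D$. In (1.1) we allow any fixed penalty such that

$$\operatorname{pen}(D)/D\to c_1>1/2\quad\text{as }D\to\infty,\qquad\text{and we set }\gamma=2c_1-1.$$

For Akaike's criterion and for that of Birgé and Rozenholc, $c_1=\gamma=1$.

For $k\ge1$, let $\mathcal F_k$ be the set of densities $f$ on $[0,1]$ with the following properties.

- $f$ is bounded away from zero and has exactly $k$ jumps, at $0<a_1<\dots<a_k<1$.
- On each of the $k+1$ remaining intervals, $f$ extends to a $C^1$ function on the closure.
- $f$ is not itself a regular histogram, that is, a step function with $a\in\mathbb Q^k$.

With $\alpha_i=f(a_i-)$ and $\beta_i=f(a_i+)$, we define

$$w_i=\frac12\big(\sqrt{\alpha_i}-\sqrt{\beta_i}\big)^2,\qquad\rho_i=\frac{\alpha_i}{\beta_i},\qquad J=\frac1{96}\int_0^1\frac{f'^2}{f}.$$

The letters $c,C$ denote positive constants which may depend on $f$ and the penalty and may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$.

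### 2.2 Two deterministic criteria

Let $u(D)$ be the point of $[-1/2,1/2)^k$ which is congruent to $Da$ modulo $\mathbb Z^k$. The edge nearest to $a_i$ is at distance $|u_i(D)|/D$ from it, and lies to its left when $u_i(D)>0$.

The likelihood and the Hellinger distance weigh a misplaced edge differently, and the difference is described by

$$\psi(\rho)=\frac{\rho\log\rho-\rho+1}{2(\sqrt\rho-1)^2}=2\int_0^1(1-s)\Big[1+\log\big(1+s(\sqrt\rho-1)\big)\Big]ds.$$

This function increases from $\psi(0)=1/2$ through $\psi(1)=1$ to infinity, and $\kappa(\rho)=\psi(\rho)/\psi(1/\rho)$. For $x\in\mathbb R^k$, let

$$\ell_H(x)=\sum_iw_i|x_i|,\qquad \ell_G(x)=\sum_iw_i\big[\psi(\rho_i)x_i^++\psi(1/\rho_i)x_i^-\big],$$

and define

$$H_n(D)=\frac D{8n}+\frac J{D^2}+\frac{\ell_H(u(D))}D,\qquad G_n(D)=\frac{\gamma D}{8n}+\frac J{D^2}+\frac{\ell_G(u(D))}D.$$

Clearly $H_n(D)\asymp G_n(D)$. Our first result says that the oracle essentially minimizes $H_n$, while penalized likelihood minimizes $G_n$.

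**Proposition 1** *Let $f\in\mathcal F_k$. When $n\to\infty$,*

$$R_n^*\sim H_n(D^{opt})\sim\min_DH_n(D),\qquad \mathbb E_f[G_n(\hat D)]\sim\min_DG_n(D),\qquad \hat R_n\sim\mathbb E_f[H_n(\hat D)].$$

*Moreover, $R_n(D)\ge c\min\{H_n(D),n^{-1/3}\}$ for all $D$ and all large $n$.*

### 2.3 A formula for every position of the jumps

The minimum of $H_n$ can be evaluated whatever $a$. Set

$$e_n(a)=\sup_{q\in\mathbb Z^k\setminus\{0\}}\frac{\|q\cdot a\|}{|q|+n\|q\cdot a\|^2}.$$

**Theorem 1** *For every $f\in\mathcal F_k$ and all large $n$,*

$$R_n^*\asymp\hat R_n\asymp e_n(a)+J^{1/3}n^{-2/3}.$$

*In particular, both risks are $o(n^{-1/2})$.*

An exact integer relation between the jumps contributes nothing to $e_n(a)$. The harmful relations are those which almost hold. We therefore introduce the supremum $\omega(a)$ of the numbers $s$ such that $0<\|q\cdot a\|\le|q|^{-s}$ for infinitely many $q$. By Dirichlet's theorem, $\omega(a)\ge1$ when $a\notin\mathbb Q^k$. We also set

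$$d_n=n^{k/(2k+1)},\qquad r_n=d_n/n=n^{-(k+1)/(2k+1)}.$$

**Corollary 1** *Let $f\in\mathcal F_k$. The following statements hold for $R_n^*$, and equally for $\hat R_n$.*

*(i) If $a\notin\mathbb Q^k$, then*

$$\liminf_{n\to\infty}\frac{\log(1/R_n^*)}{\log n}=\frac{\omega(a)+1}{2\omega(a)+1},$$

*where the right-hand side is $1/2$ if $\omega(a)=\infty$.*

*(ii) If $a$ lies outside a fixed set of Lebesgue measure zero, then*

$$\limsup_{n\to\infty}\frac{\log(R_n^*/r_n)}{\log\log n}=\frac1{2k+1},\qquad\liminf_{n\to\infty}\frac{\log(R_n^*/r_n)}{\log\log n}\ge-\frac1{2k+1},$$

*and the last inequality is an equality when $k\ge2$.*

*Remark:* Suppose that the $a_i$ belong to a real number field of degree $d+1\ge2$. By Liouville's inequality, the nonzero values of $\|q\cdot a\|$ are at least $c|q|^{-d}$, so that the risk is $O(n^{-(d+1)/(2d+1)})$ by (5.3) below. Any number of jumps at points of $\mathbb Q(\sqrt2)$ is therefore compatible with the rate $n^{-2/3}$. Two jumps at $2^{-2/3}$ and $2^{-1/3}$, for which $\omega=2$, bring the exponent down to $3/5$.

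## 3 From fixed to typical jumps

### 3.1 A random lattice

Fix positive $C^1$ functions $g_0,\dots,g_k$ on $[0,1]$. Let $A$ be the open set of those $a$ with $0<a_1<\dots<a_k<1$ and $g_{i-1}(a_i)\ne g_i(a_i)$ for all $i$. Let $f_a$ be the density proportional to $\sum_{i=0}^kg_i\mathbf 1_{[a_i,a_{i+1})}$, where $a_0=0$ and $a_{k+1}=1$. It belongs to $\mathcal F_k$ when $a\in A\setminus\mathbb Q^k$, and its parameters $w_i,\rho_i,J$ are continuous in $a$.

Let $\mathcal L$ be the space of lattices of covolume one in $\mathbb R^{k+1}$. It carries a unique probability $\mu$ which is invariant under $SL_{k+1}(\mathbb R)$, and $\mu$ has full support. We write points of $\mathbb R^{k+1}$ as $v=(t,y)$ with $y\in\mathbb R^k$, and denote by $\Lambda^+$ the part of a lattice $\Lambda$ where $t>0$. The limiting forms of our two criteria are

$$H(t,y)=\frac t8+\frac{J\,\mathbf 1_{k=1}}{t^2}+\frac{\ell_H(y)}t,\qquad G(t,y)=\frac{\gamma t}8+\frac{J\,\mathbf 1_{k=1}}{t^2}+\frac{\ell_G(y)}t.$$

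We shall show that, for $\mu$-almost every $\Lambda$, they have unique minimizers $v_H=(t_H,y_H)$ and $v_G=(t_G,y_G)$ on $\Lambda^+$.

### 3.2 The number of bins

In the next theorem, $a$ is drawn first and the sample is then drawn from $f_a$. The risks and $D^{opt}$ are computed for the given $a$.

**Theorem 2** *Let $a$ have an absolutely continuous distribution $\nu$ on $A$, and let $\Lambda$ be independent of $a$ with distribution $\mu$.*

*(i) In distribution,*

$$\left(\frac{D^{opt}}{d_n},\ \frac{\hat D}{d_n},\ \frac{R_n^*}{r_n},\ \frac{\hat R_n}{r_n}\right)\longrightarrow\big(t_H,\ t_G,\ H(v_H),\ H(v_G)\big).$$

*(ii) If $k\ge2$ and $\bar w=(w_1\cdots w_k)^{1/k}$, then*

$$D^{opt}\big/(8\bar wn)^{k/(2k+1)}\longrightarrow\tau_k\quad\text{in distribution},$$

*where $\tau_k$ is the first coordinate of the minimizer of $t+t^{-1}\sum_i|y_i|$ on $\Lambda^+$. The law of $\tau_k$ depends only on $k$ and charges every open interval of $(0,\infty)$.*

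*(iii) For each $i$,*

$$\mathbb P\big[u_i(D^{opt})>0\big]\to\frac12,\qquad\mathbb P\big[u_i(\hat D)>0\big]\to\int\left(\frac1{\log\rho_i}-\frac1{\rho_i-1}\right)d\nu.$$

*(iv) $\mathbb P[\hat D=D^{opt}]$ converges to $\mathbb P[v_G=v_H]$, which lies strictly between $0$ and $1$.*

Statement (ii) replaces the cube root rule. With two jumps or more, the optimal number of bins depends asymptotically on the jumps alone, and the roughness $J$ plays no role. There is also no optimal constant in front of the power of $n$, only a distribution of constants.

Statement (iii) shows how the likelihood differs from the oracle. It is reluctant to leave a thin strip of high density inside a low bin, and so prefers an edge on the low side of the jump. If the density drops by a factor $10$, it makes this choice with limiting probability $0.68$, whatever $c_1$. The oracle has no such preference.

### 3.3 The ratio to the oracle

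Let $\bar\rho_i=\max\{\rho_i,1/\rho_i\}$ and $\bar\rho=\max_i\bar\rho_i$.

**Theorem 3** *(i) If $c_1=1$, then $\limsup_n\hat R_n/R_n^*\le\kappa(\bar\rho)$ for every $f\in\mathcal F_k$.*

*(ii) For every $c_1>1/2$ and almost every $a\in A$, the density $f_a$ satisfies*

$$1=\liminf_{n\to\infty}\frac{\hat R_n}{R_n^*}<\limsup_{n\to\infty}\frac{\hat R_n}{R_n^*},$$

*and, if $k\ge2$,*

$$\limsup_{n\to\infty}\frac{\hat R_n}{R_n^*}\ge\max_{i\ne j}\frac{\psi(\bar\rho_i)}{\psi(1/\bar\rho_j)}\ge\frac{\kappa(\bar\rho)}2.\tag{3.1}$$

*In particular, if $c_1=1$ and $\bar\rho_i=\bar\rho$ for two values of $i$, the upper limit equals $\kappa(\bar\rho)$.*

This proves the claim about (1.2). In that example, no other value of $c_1$ gives a smaller upper limit than $c_1=1$. Numerically, $\kappa(2)\approx1.26$ and $\kappa(10)\approx2.09$, and $\kappa(\rho)\sim\log\rho$ at infinity.

## 4 Comparison with previous results

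### 4.1 Some earlier work

The cube root rule goes back to Scott (1979) and Freedman and Diaconis (1981) for the $\mathbb L_2$-loss, and to Kanazawa (1993) for the Hellinger loss. It is classical that a discontinuity well inside a bin leads to the rate $n^{-1/2}$, and that an edge placed on it removes the difficulty; see Scott (1992, Chapter 3). We know of no earlier evaluation of the infimum over all $D$ when the jumps are in arbitrary position.

Model selection theory compares an estimator with such an infimum without computing it. Stone (1985) does so for $\mathbb L_2$ cross-validation. Castellan (1999), see also Massart (2007, Chapter 7), bounds the Hellinger risk of penalized likelihood by a multiple of $\inf_D\{K(f,\bar f_D)+D/n\}$. Up to the range allowed for $D$, her result already gives $\hat R_n=O(R_n^*)$ on $\mathcal F_k$. Hall (1990) and Saumard and Navarro (2018) prove optimality properties of Akaike-type criteria for the Kullback–Leibler loss. The assertion on $G_n(\hat D)$ in Proposition 1 is of the same nature, and we prove it only to have it in the form we need. What we add is the order of these infima, their limit laws and the sharp price of using the likelihood when the loss is $h^2$.

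This price is unbounded. Since $\kappa(\rho)\to\infty$ and $nR_n^*\to\infty$, it follows from (3.1) and Lemma 2 below that no bound of the form

$$\hat R_n\le C_0\inf_D\big\{h^2(f,\bar f_D)+D/n\big\}+C(f)/n$$

can hold with $C_0$ independent of $f$, even for step densities with two jumps. The Kullback–Leibler bias in Castellan's inequality therefore cannot be replaced by the Hellinger bias. Procedures based on robust tests do satisfy bounds of this form; see Birgé (2006) and Baraud and Birgé (2009).

On the arithmetic side, Lemma 1 below is a transference inequality in the tradition of Khintchine and Mahler (see Cassels, 1957, Chapter V), arranged so as to be two-sided for every $a$. The closest relatives of Theorem 2(i) are the results on the distance from a random point to the Farey fractions and on the smallest denominator in a random neighbourhood. They are due to Kargaev and Zhigljavsky (1997), Chen and Haynes (2023) and Marklof (2024). We borrow the use of equidistribution in $\mathcal L$ from this last paper and from Marklof and Strömbergsson (2010).

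### 4.2 Dyadic and other thin lists

Birgé and Rozenholc observed that methods restricted to dyadic partitions did poorly in their simulations, and attributed this to a larger bias. The next result shows that the restriction changes the rate, and that every list of density zero loses an unbounded factor.

**Proposition 2** *Let $a$ be as in Theorem 2, and let $R_n(\mathcal D)=\inf_{D\in\mathcal D}R_n(D)$ for a set $\mathcal D$ of positive integers. If $\mathcal D$ has density zero, then $R_n(\mathcal D)/R_n^*\to\infty$ in probability. If $\mathcal D$ is the set of powers of two, then*

$$\lim_{s\to0}\ \limsup_{n\to\infty}\ \mathbb P\big[R_n(\mathcal D)\le sn^{-1/2}\big]=0.$$

### 4.3 Limits of the results

Our statements are asymptotic and require $f$ to be bounded away from zero. They do not detect the correction $(\log D)^{2.5}$, which was designed for small samples. When $k$ is large, $r_n$ differs appreciably from $n^{-1/2}$ only for very large $n$. Finally, if the largest ratio $\bar\rho$ occurs at a single jump, we have bounded the upper limit in Theorem 3 but not computed it.

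## 5 Appendix

We use three published results from number theory.

**(T) Transference** (Banaszczyk, 1993). For a lattice of rank $d$, the product of its covering radius and of the length of the shortest nonzero vector of its dual is at most $d/2$.

**(KG) The Khintchine–Groshev theorem** (see Sprindžuk, 1979). For almost every $a\in\mathbb R^k$, each of the inequalities

$$|q|^k\|q\cdot a\|\le(\log|q|)^{-s},\qquad D|u(D)|^k\le(\log D)^{-s}$$

has infinitely many solutions if $s=1$, and finitely many if $s>1$.

**(E) Equidistribution** (Marklof, 2010, Theorem 4). Define

$$\Lambda_n(a)=\Big\{\big(D/d_n,\ d_n^{1/k}(Da-p)\big):D\in\mathbb Z,\ p\in\mathbb Z^k\Big\}\in\mathcal L.$$

If $a$ has an absolutely continuous distribution $\nu$ on $(0,1)^k$, then $(a,\Lambda_n(a))$ converges in distribution to $\nu\otimes\mu$. The theorem is stated there for the dual lattices, which is equivalent because duality is a homeomorphism of $\mathcal L$ preserving $\mu$.

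### 5.1 Proof of Theorem 1

Let $m_n=\min_DH_n(D)$ and $e=e_n(a)+J^{1/3}n^{-2/3}$. We shall prove, without using Proposition 1, that

$$m_n\asymp e,\qquad nm_n\to\infty,\qquad\sqrt n\,m_n\to0.\tag{5.1}$$

The theorem then follows from Proposition 1 and $G_n\asymp H_n$.

For fixed $q$, the term in the definition of $e_n(a)$ is $O(1/n)$. It is also at most $(4n|q|)^{-1/2}$ for all $q$. Hence $e=o(n^{-1/2})$.

Next, $ne\to\infty$. This is clear if $J>0$. If $J=0$, some $a_i$ is irrational, so that $\|q\cdot a\|$ takes arbitrarily small positive values $\delta$. Each of them gives $\liminf ne_n(a)\ge1/\delta$.

It remains to show that $m_n\asymp e$. The lower bound follows from $D/(8n)+J/D^2\ge cJ^{1/3}n^{-2/3}$ and part (i) of the next lemma. The upper bound follows from part (ii), because $D\ge ne$ implies $J/D^2\le e$. $\square$

**Lemma 1** *Let $a\in\mathbb R^k$ and $n\ge1$.*

*(i) For all $D\ge1$, $\ 2D/n+|u(D)|/D\ge e_n(a)$.*

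*(ii) If $e\ge\max\{e_n(a),1/n\}$, there is an integer $D$ with $ne\le D\le28(k+1)^2ne$ and $|u(D)|/D\le14e$.*

*Proof:* (i) Let $q\ne0$ and $\delta=\|q\cdot a\|$. If $D\delta\le1/2$, then $|q|\,|u(D)|\ge\|Dq\cdot a\|=D\delta$, so that $|u(D)|/D\ge\delta/|q|$. Otherwise $2D/n>1/(n\delta)$. Both bounds are at least $\delta/(|q|+n\delta^2)$.

(ii) Set $T=2ne\ge2$ and $Y=1/(2eT)$. Consider the lattice and its dual

$$\Gamma=\big\{(D/T,\ Y(Da-p))\big\},\qquad\Gamma^*=\big\{(T(m-q\cdot a),\ q/Y)\big\},$$

where $D,m\in\mathbb Z$ and $p,q\in\mathbb Z^k$. We first check that

$$(\sigma,\zeta)\in\Gamma^*\ \text{ and }\ |\sigma|\le1\quad\Longrightarrow\quad|\sigma|\le|\zeta|.\tag{5.2}$$

This is clear if $q=0$. Otherwise $\delta=|m-q\cdot a|\le1/T\le1/2$, so that $\delta=\|q\cdot a\|$. Then $\delta\le e|q|+ne\delta^2\le e|q|+\delta/2$, which gives $T\delta\le2eT|q|=|q|/Y$.

We now build a subspace $W$ spanned by vectors of $\Gamma^*$, starting from $\{0\}$. As long as some vector of $\Gamma^*\setminus W$ is within distance $1/(4(k+1))$ of $W$, we add it to $W$. When the process stops, two properties hold.

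- Every point of $W$ is within $1/8$ of $\Gamma^*$. To see this, round its coordinates successively, starting with the last vector added.
- The orthogonal projection of $\Gamma^*$ on $W^\perp$ is a lattice whose nonzero vectors are longer than $1/(4(k+1))$. Its dual is $\Gamma\cap W^\perp$. By (T), every point of $W^\perp$ is within $b=2(k+1)^2$ of $\Gamma$.

Let $(\sigma,\zeta)$ be a unit vector of $W$. Applying (5.2) to a point of $\Gamma^*$ within $1/8$ of $\frac34(\sigma,\zeta)$, we get $|\sigma|\le|\zeta|+1/3$. Since $|\sigma|+|\zeta|\ge1$, it follows that $|\zeta|\ge1/3$. Thus $(1,0)$ is at distance at least $1/3$ from $W$, and $W^\perp$ contains a unit vector $z$ whose first coordinate is at least $1/3$.

Take $(t,y)\in\Gamma$ within $b$ of $6bz$. Then $b\le t\le7b$ and $|y|\le7b$. The integer $D=tT$ lies in the required range, and

$$|u(D)|/D\le|y|/(YtT)\le7/(YT)=14e.\qquad\square$$

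### 5.2 Proof of Proposition 1

Let $\varphi(x,y)=x\log(x/y)-x+y$ and $\lambda_j=\mathbb E_f[N_j]$. Set

$$B_H(D)=h^2(f,\bar f_D),\qquad B_G(D)=\tfrac14K(f,\bar f_D),$$

$$S_D=\sum_{j=1}^D\varphi(N_j,\lambda_j),\qquad Z_D=\sum_{l=1}^n\log\frac{f(X_l)}{\bar f_D(X_l)}.$$

We need one lemma for the biases and one for the random terms.

**Lemma 2** *For $F\in\{H,G\}$ and all $D\ge1$, $\ B_F(D)\asymp J/D^2+\ell_F(u(D))/D$. The ratio of the two sides tends to one when $D\to\infty$ and $u(D)\to0$.*

*Proof:* Both sides are positive for every $D$, since $f$ is not a regular histogram. We may therefore take $D$ large.

We have $B_F=\int\Phi_F(f,\bar f_D)$, where

$$\Phi_H(x,y)=\tfrac12(\sqrt x-\sqrt y)^2,\qquad\Phi_G(x,y)=\tfrac14\varphi(x,y)=\psi(x/y)\,\Phi_H(x,y).$$

On compact subsets of $(0,\infty)^2$, both functions are Lipschitz, are of order $(x-y)^2$, and equal $(x-y)^2(8y)^{-1}[1+O(|x-y|)]$.

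Let $\eta=1/D$ if $J>0$ and $\eta=0$ otherwise. On a bin with centre $x_j$ and no interior jump, $f(x)-\bar f_D(x)=f'(x_j)(x-x_j)+o(\eta)$ uniformly. Together these bins contribute $J/D^2+o(\eta^2)$.

Each remaining bin contains a single jump $a_i$, and $u_i=u_i(D)\ne0$. Suppose that $u_i>0$; the other case follows by exchanging $\alpha_i$ and $\beta_i$. The bin consists of an interval of length $u_i/D$ on which $f=\alpha_i+O(\eta)$, followed by one on which $f=\beta_i+O(\eta)$. On the whole bin,

$$\bar f_D=\beta_i+u_i(\alpha_i-\beta_i)+O(\eta).$$

The first interval contributes $(u_i/D)[\Phi_F(\alpha_i,\beta_i)+O(u_i+\eta)]$. Its contribution is also at least $cu_i/D$, because $u_i\le1/2$. The second interval contributes $O((u_i+\eta)^2/D)$. Consequently

$$B_F(D)=\frac J{D^2}+\frac{\ell_F(u)}D+o(\eta^2)+O\Big(\frac{|u|^2}D\Big)\qquad\text{and}\qquad B_F(D)\ge c\Big(\frac J{D^2}+\frac{|u|}D\Big).\qquad\square$$

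**Lemma 3** *For each $\varepsilon>0$ there are $C_\varepsilon,\theta_\varepsilon>0$ with the following property. For large $n$, there is a random variable $\xi\ge0$ with $\mathbb P[\xi>x]\le C_\varepsilon e^{-\theta_\varepsilon x}$ for $x\ge0$, such that, for all $D\le n/\log n$,*

$$|S_D-D/2|+|Z_D-4nB_G(D)|+|\operatorname{pen}(D)-c_1D|\le\varepsilon\,[D+nB_G(D)]+\xi.$$

*Proof:* Let $N$ be a Poisson variable with mean $\lambda$, and let $Y_\lambda=\varphi(N,\lambda)$. Chernoff's bound gives $\mathbb P[Y_\lambda>y]\le2e^{-y}$, and $2Y_\lambda$ converges in distribution to $\chi^2_1$ when $\lambda\to\infty$. Hence $\mathbb E[e^{\theta Y_\lambda}]\to(1-\theta)^{-1/2}$ for $|\theta|<1$. We can therefore fix a small $\theta>0$ such that, for all large $\lambda$,

$$\mathbb E\big[e^{\pm\theta(Y_\lambda-1/2)}\big]\le e^{\theta\varepsilon}.$$

Here all $\lambda_j$ are at least $(\inf f)\log n$. If the $N_j$ were independent Poisson variables, we would thus have, for any set $\mathcal J$ of bins,

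$$\mathbb P\Big[\Big|\sum_{j\in\mathcal J}\big(\varphi(N_j,\lambda_j)-\tfrac12\big)\Big|>\varepsilon|\mathcal J|+x\Big]\le2e^{-\theta x}.$$

Let $p$ be the probability of the bins outside $\mathcal J$. The true law of $(N_j)_{j\in\mathcal J}$ has a density with respect to the Poisson one, and by Stirling's formula this density is at most

$$\frac{\max_l\mathbb P[\operatorname{Poisson}(np)=l]}{\mathbb P[\operatorname{Poisson}(n)=n]}\le Cp^{-1/2}.$$

For $D\ge2$, we apply this to the first $\lfloor D/2\rfloor$ bins and then to the others. In both cases $p\ge(\inf f)/3$. We obtain

$$\mathbb P\big[|S_D-D/2|>\varepsilon D+2x\big]\le Ce^{-\theta x}.$$

This also holds for $D=1$, since $S_1=0$.

The terms of $Z_D$ are independent and uniformly bounded. Their sum has mean $4nB_G(D)$ and variance at most $Cn\int(f-\bar f_D)^2\le CnB_G(D)$. Bernstein's inequality gives, for some $\theta'>0$ depending on $\varepsilon$,

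$$\mathbb P\big[|Z_D-4nB_G(D)|>\varepsilon nB_G(D)+x\big]\le2e^{-\theta'x}.$$

In the last two bounds we replace $x$ by $x+\varepsilon D$ and sum over $D$. Finally, $|\operatorname{pen}(D)-c_1D|\le\varepsilon D+C_\varepsilon$. The lemma follows after renaming $\varepsilon$. $\square$

We can now prove the proposition. Set

$$H_n'(D)=B_H(D)+\frac D{8n},\qquad G_n'(D)=B_G(D)+\frac{\gamma D}{8n}.$$

By Lemma 2, the four functions $H_n,G_n,H_n',G_n'$ are of the same order. Using (5.1), choose $x_n$ with $m_n=o(x_n)$ and $x_n=o(n^{-1/2})$, and call $D$ *good* if $H_n(D)\le x_n$. For large $n$, the minimizers of the four functions are good.

Uniformly over good values we have $D=o(\sqrt n)$, $u(D)\to0$ and $D\to\infty$. The second property holds because $H_n(D)\ge c\sqrt{|u(D)|/n}$. The third holds because $\inf_nH_n(D)>0$ for each fixed $D$. By Lemma 2, $H_n'\sim H_n$ and $G_n'\sim G_n$ uniformly over good values.

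*The selected value.* In what follows $\varepsilon$ is small and $C$ does not depend on it. The value $\hat D$ minimizes

$$\operatorname{pen}(D)-L_n(D)+\sum_l\log f(X_l)=\operatorname{pen}(D)-S_D+Z_D.$$

By Lemma 3, this quantity differs from $4nG_n'(D)$ by at most $C\varepsilon nG_n'(D)+\xi$. Comparing $\hat D$ with a minimizer of $G_n$, we get, for large $n$,

$$G_n'(\hat D)\le(1+C\varepsilon)\min_DG_n(D)+C\xi/n.$$

If $\hat D$ is not good, the first term on the right is negligible compared with the left-hand side, so that $G_n'(\hat D)\le C\xi/n$. This event therefore contributes $O(1/n)=o(m_n)$ to the expectation of each of the four functions at $\hat D$. Since $\varepsilon$ is arbitrary,

$$\mathbb E_f[G_n(\hat D)]\sim\min_DG_n(D),\qquad\mathbb E_f[H_n'(\hat D)]\sim\mathbb E_f[H_n(\hat D)].$$

We also get $\mathbb P[\hat D>n^{2/3}]\le\mathbb P[\xi\ge cn^{2/3}]=O(1/n)$.

*The loss.* Let $h_j^2$ be the contribution of the $j$-th bin to $B_H(D)$. Expanding the squares, as in the proof of Theorem 1 of Birgé and Rozenholc (2006), gives the identity

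$$h^2(f,\hat f_D)=\sum_jh_j^2\sqrt{N_j/\lambda_j}+\frac1{2n}\sum_j\big(\sqrt{N_j}-\sqrt{\lambda_j}\big)^2.$$

By Bernstein's inequality, with probability $1-O(1/n)$ we have $|N_j/\lambda_j-1|\le n^{-1/7}$ for all $D\le n^{2/3}$ and all $j$. On this event the loss equals $(1+o(1))[B_H(D)+S_D/(4n)]$, uniformly in $D\le n^{2/3}$. For large $n$, Lemma 3 then yields

$$\big|h^2(f,\hat f_D)-H_n'(D)\big|\le C\varepsilon H_n'(D)+\xi/n.$$

Both $h^2$ and $H_n'(D)$ are bounded for $D\le n/\log n$, so the exceptional events contribute $O(1/n)=o(m_n)$ to the expectations. We conclude that $\hat R_n\sim\mathbb E_f[H_n'(\hat D)]$, and that $R_n(D)\sim H_n'(D)$ uniformly in $D\le n^{2/3}$.

*Large values of $D$.* Let $N$ be binomial with mean $\lambda\le n/2$. We claim that

$$\mathbb E\big[(\sqrt N-\sqrt\lambda)^2\big]\ge c\min\{\lambda,1\}.$$

If $\lambda\le1$, this follows from $\mathbb P[N=0]\ge1/4$. If $\lambda>1$, the second and fourth moments of $N-\lambda$ are respectively at least $\lambda/2$ and at most $4\lambda^2$, so that $\mathbb E|N-\lambda|\ge c\sqrt\lambda$ by Hölder's inequality. The claim then follows from the Cauchy–Schwarz bound $(\mathbb E|N-\lambda|)^2\le4\lambda\,\mathbb E[(\sqrt N-\sqrt\lambda)^2]$.

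The identity for the loss now gives $R_n(D)\ge cn^{-1/3}$ for all $D>n^{2/3}$. This proves the last assertion of the proposition. It also shows that $D^{opt}$ exists and is good for large $n$, which proves the first one. $\square$

### 5.3 Proof of Corollary 1

Let $\delta=\|q\cdot a\|>0$ and $s>0$. Bounding the minimum of $\delta/|q|$ and $1/(n\delta)$ by a weighted geometric mean, we get

$$\frac{\delta}{|q|+n\delta^2}\le n^{-(s+1)/(2s+1)}\big(|q|^s\delta\big)^{-1/(2s+1)}.\tag{5.3}$$

For $n=\lceil|q|/\delta^2\rceil$, the left-hand side is at least $\delta/(3|q|)$, hence at least one third of the right-hand side.

(i) If $s>\omega(a)$, the nonzero values of $|q|^s\delta$ are bounded below, so that $e_n(a)=O(n^{-(s+1)/(2s+1)})$. This bound dominates $n^{-2/3}$ because $s>1$. If $s<\omega(a)$, the reverse inequality gives $e_n(a)\ge n^{-(s+1)/(2s+1)}/3$ for infinitely many $n$. We conclude by Theorem 1, using $R_n^*=o(n^{-1/2})$ when $\omega(a)=\infty$.

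(ii) Take $s=k$ and let $\varepsilon>0$. The terms of $e_n(a)$ with $|q|>n$ are at most $1/n$. For the others, (KG) and (5.3) give the bound $Cr_n(\log n)^{(1+\varepsilon)/(2k+1)}$. Conversely, (KG) provides infinitely many $q$ with $(\log|q|)^{-2}\le|q|^k\delta\le(\log|q|)^{-1}$. For these, $n=\lceil|q|/\delta^2\rceil$ satisfies $\log n\asymp\log|q|$, and $e_n(a)\ge cr_n(\log n)^{1/(2k+1)}$. Since $n^{-2/3}\le r_n$, this gives the upper limit.

For the lower limit, another geometric mean gives

$$H_n(D)\ge c\max\big\{D/n,\ |u(D)|/D\big\}\ge c\,r_n\big(D|u(D)|^k\big)^{1/(2k+1)}.$$

The minimizer of $H_n$ is at most $n$ for large $n$, so (KG) yields $m_n\ge cr_n(\log n)^{-(1+\varepsilon)/(2k+1)}$.

Now let $k\ge2$. By (KG), infinitely many $D$ satisfy $(\log D)^{-2}\le D|u(D)|^k\le(\log D)^{-1}$, and the large ones satisfy $|u(D)|\ge1/D$. For $n=\lceil D^2/|u(D)|\rceil$ we then have $\log n\asymp\log D$ and

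$$H_n(D)\le C|u(D)|/D\le Cr_n(\log n)^{-1/(2k+1)}.\qquad\square$$

### 5.4 Proof of Theorem 2

We start with a compactness remark. The sets $\{H\le s\}$ and $\{G\le s\}$ are contained in a truncated cone $\{0<t\le Cs,\ |y|\le Cst\}$. The nonzero vectors of lattices close to a given one stay away from the origin. Hence, locally uniformly in $(a,\Lambda)$, the lattice points at which $H$ or $G$ is at most $s$ lie in a fixed compact subset of $\{t>0\}$.

In particular, the sets $V_H$ and $V_G$ of minimizers on $\Lambda^+$ are finite and nonempty. Moreover, if $v$ is the unique minimizer for $(a,\Lambda)$, then $Mv$ is the unique minimizer for $(a',M\Lambda)$ whenever $a'$ is close to $a$ and the matrix $M$ is close to the identity.

Let $v_n(D)=(D/d_n,\ d_n^{1/k}u(D))\in\Lambda_n(a)$.

**Lemma 4** *Let $f\in\mathcal F_k$. Assume that $\Lambda_n(a)\to\Lambda$ along a subsequence, and write $\Lambda_n(a)=M_n\Lambda$ with $M_n$ tending to the identity. Along this subsequence:*

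- *$R_n^*/r_n\to\min_{\Lambda^+}H$, and $v_n(D^{opt})\in M_nV_H$ for large $n$;*
- *$\mathbb P_f[v_n(\hat D)\in M_nV_G]\to1$;*
- *all limit points of $\hat R_n/r_n$ lie between $\min_{V_G}H$ and $\max_{V_G}H$.*

*Proof:* If $v_n(D)=(t,y)$, then

$$\frac{H_n(D)}{r_n}=\frac t8+\frac{Jd_n^{1/k-1}}{t^2}+\frac{\ell_H(y)}t,$$

and similarly for $G_n$. For each $v\in\Lambda^+$ and large $n$, the point $M_nv$ is of the form $v_n(D)$. For this $D$, $H_n(D)/r_n\to H(v)$ and $G_n(D)/r_n\to G(v)$. By the compactness remark, a fixed finite set of such $v$ accounts for all $D$ with $H_n(D)\le sr_n$ or $G_n(D)\le sr_n$.

The normalized minima therefore converge. Moreover there is $\eta>0$ such that, for large $n$, $G_n(D)\ge(1+\eta)\min G_n$ unless $v_n(D)\in M_nV_G$. The same holds for $H$, and the first assertion follows from Proposition 1.

Let $E$ be the event $\{v_n(\hat D)\notin M_nV_G\}$. By Proposition 1,

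$$\frac\eta{1+\eta}\,\mathbb E_f\big[G_n(\hat D)\mathbf 1_E\big]\le\mathbb E_f\big[G_n(\hat D)\big]-\min G_n=o(r_n).$$

Hence $\mathbb P_f[E]\to0$ and $\mathbb E_f[H_n(\hat D)\mathbf 1_E]=o(r_n)$. We conclude with $\hat R_n\sim\mathbb E_f[H_n(\hat D)]$. $\square$

*Uniqueness of the minimizers.* Let $U$ be the open set of pairs $(a,\Lambda)\in A\times\mathcal L$ for which both minimizers are unique and have no zero coordinate. We show that each section $U_a$ has $\mu$-measure one.

For almost every $\Lambda$, no nonzero vector has a zero coordinate, so that distinct vectors $v,v'\in\Lambda^+$ have $t\ne t'$. Let $\Delta_s(t,y)=(st,s^{-1/k}y)$ for $s>0$. Then

$$G(\Delta_sv)-G(\Delta_sv')=\gamma s(t-t')/8+b\,s^{-1-1/k}$$

for some constant $b$, and this vanishes for at most one $s$. The same is true of $H$. Thus $\Delta_s\Lambda\in U_a$ for all but countably many $s$. Since $\Delta_s$ preserves $\mu$, Fubini's theorem gives $\mu(U_a)=1$.

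*Proof of (i).* Let $\Xi_n$ be the vector in (i), completed by the signs of the $u_i(D^{opt})$ and $u_i(\hat D)$ and by $\mathbf 1\{\hat D=D^{opt}\}$. Let $\Xi(a,\Lambda)$ be the proposed limit, completed by the signs of the coordinates of $y_H$ and $y_G$ and by $\mathbf 1\{v_G=v_H\}$. The function $\Xi$ is continuous on $U$.

Let $Q$ be a compact subset of $U$. By Lemma 4 and extraction of subsequences, for every $a\in A\setminus\mathbb Q^k$,

$$\mathbf 1_Q(a,\Lambda_n(a))\ \mathbb E_{f_a}\big[\,|\Xi_n-\Xi(a,\Lambda_n(a))|\wedge1\,\big]\to0.$$

We can choose $Q$ so that its interior has $\nu\otimes\mu$-measure arbitrarily close to one. Dominated convergence and (E) then show that $\Xi_n-\Xi(a,\Lambda_n(a))\to0$ in probability. By (E) and the continuous mapping theorem, $\Xi_n$ converges in distribution to $\Xi(a,\Lambda)$. This proves (i) and reduces the other statements to properties of the random lattice.

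*Proof of (ii).* Let $b=(8\bar w)^{k/(2k+1)}$. The substitution $t=bt'$, $y_i=b^2y_i'/(8w_i)$ has determinant one, and it transforms $H$ into $(b/8)(t'+\sum_i|y_i'|/t')$. Hence, given $a$, the variable $t_H/b$ has the law of $\tau_k$. The convergence above holds jointly with $a$, which gives the limit.

For $t_0>0$, consider the lattice

$$\Lambda(t_0)=t_0\mathbb Z\times t_0^{-1/k}\mathbb Z^k.$$

Its unique minimizer is $(t_0,0)$. Since $\mu$ has full support, $t_0$ belongs to the support of $\tau_k$.

*Proof of (iii).* Fix $a$ and $i$. Let $\chi(x)$ be the minimum of $G$ on the image of $\Lambda^+$ under the shear which replaces $y_i$ by $y_i+xt$. The shear adds $x$ to $y_i/t$ and leaves $t$ unchanged, so $\chi$ is Lipschitz with a constant which does not depend on $\Lambda$.

The shear also preserves $\mu$, so $\chi(x)$ and $\chi(0)$ have the same law. Hence $\mathbb E[\chi(x)\wedge s-\chi(0)\wedge s]=0$ for all $s$. Letting $s\to\infty$, we get $\mathbb E[\chi(x)-\chi(0)]=0$ by dominated convergence.

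For $\Lambda\in U_a$, the derivative $\chi'(0)$ exists. It equals $w_i\psi(\rho_i)$ if $y_{G,i}>0$ and $-w_i\psi(1/\rho_i)$ otherwise. By dominated convergence again, $\mathbb E[\chi'(0)]=0$, which means that

$$\mu[y_{G,i}>0]=\frac{\psi(1/\rho_i)}{\psi(\rho_i)+\psi(1/\rho_i)}=\frac1{\log\rho_i}-\frac1{\rho_i-1}.\tag{5.4}$$

The same argument applied to $H$ gives $1/2$.

*Proof of (iv).* Since $\rho_i\ne1$ and $\psi$ is strictly increasing, (5.4) differs from $1/2$. Therefore

$$\mu[v_G\ne v_H]>0\quad\text{for every }a\in A.\tag{5.5}$$

On the other hand, for large $t_0$, the point $(t_0,0)$ is the unique minimizer of both $H$ and $G$ on $\Lambda(t_0)^+$. Hence $v_G=v_H$ on a neighbourhood of $\Lambda(t_0)$, which has positive measure. $\square$

### 5.5 Proof of Theorem 3

If $\gamma=1$, then $\psi(1/\bar\rho)H_n\le G_n\le\psi(\bar\rho)H_n$, and (i) follows from Proposition 1.

For (ii), we first note that, for almost every $a$, every lattice is a limit point of the sequence $\Lambda_n(a)$. Indeed, let $O$ be a nonempty open subset of $\mathcal L$ and let $n_0\ge1$. The set of those $a$ such that $\Lambda_n(a)\notin O$ for all $n\ge n_0$ has measure zero, since otherwise the uniform distribution on it would contradict (E). It remains to let $O$ run through a countable base.

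Fix such an $a\in A\setminus\mathbb Q^k$. We may then apply Lemma 4 to any lattice we like.

Proposition 1 shows that the lower limit of $\hat R_n/R_n^*$ is at least one. The lattice $\Lambda(t_0)$ with $t_0$ large shows that it equals one. By (5.5), some $\Lambda\in U_a$ has $v_G\ne v_H$, hence $H(v_G)>H(v_H)$. The upper limit therefore exceeds one.

To prove (3.1), let $k\ge2$, $i\ne j$ and $0<\varepsilon<1$. Choosing the signs suitably, we can find $x$ on the $i$-th axis of $\mathbb R^k$ and $x'$ on the $j$-th axis such that

$$\ell_G(x)=\psi(\bar\rho_i)\,\ell_H(x)=1+\varepsilon,\qquad\ell_G(x')=\psi(1/\bar\rho_j)\,\ell_H(x')=1.$$

For small $\eta>0$, let $v=\eta(1,x)$ and $v'=\eta(1,x')$, and let $\Pi$ be the plane which they span. We complete them to a basis of a lattice $\Lambda\in\mathcal L$ with $k-1$ vectors of equal length, orthogonal to $\Pi$ and to each other. This length tends to infinity when $\eta\to0$. Since $G(v')=1+\gamma\eta/8$ and the set $\{G\le2\}$ is bounded, $V_G\subset\Pi$ for small $\eta$.

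A point $(t,y)$ of $\Pi$ with $t>0$ satisfies $y/t=sx+(1-s)x'$ for some real $s$. Considering in turn the cases $s<0$, $0\le s\le1$ and $s>1$, we find

$$G(t,y)\ge\ell_G(sx)+\ell_G((1-s)x')\ge1+\varepsilon|s|.$$

Every point of $V_G$ thus has $|s|\le\gamma\eta/(8\varepsilon)$, and at such a point $H\ge(1-|s|)\,\ell_H(x')$. Since $\min_{\Lambda^+}H\le H(v)$, Lemma 4 gives

$$\limsup_{n\to\infty}\frac{\hat R_n}{R_n^*}\ge\frac{[1-\gamma\eta/(8\varepsilon)]\,/\,\psi(1/\bar\rho_j)}{\eta/8+(1+\varepsilon)/\psi(\bar\rho_i)}.$$

We let $\eta\to0$ and then $\varepsilon\to0$. The second inequality in (3.1) holds because $1/2\le\psi\le1$ on $[0,1]$. $\square$

### 5.6 Proof of Proposition 2

If $a$ is uniform on $[0,1]^k$, then $u(D)$ is uniform on $[-1/2,1/2)^k$. The set of those $a$ for which $D/n+|u(D)|/D\le x$ for some $D\in\mathcal D$ therefore has Lebesgue measure at most

$$\sum_{D\in\mathcal D,\ D\le nx}(2xD)^k.$$

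For $x=sr_n$, this sum is at most $(2s^2)^k\,|\mathcal D\cap[1,sd_n]|/d_n$. If $\mathcal D$ has density zero, it tends to zero for every $s$. For $x=sn^{-1/2}$ and the powers of two, the sum is at most $2(2s^2)^k$.

Since $\nu$ is absolutely continuous, sets of small Lebesgue measure have small probability. By Proposition 1, for almost every $a$, all $n\ge n_0(a)$ and all $D$,

$$R_n(D)\ge c(a)\min\big\{D/n+|u(D)|/D,\ n^{-1/3}\big\}.$$

This proves the dyadic statement. It also shows that $R_n(\mathcal D)/r_n\to\infty$ in probability when $\mathcal D$ has density zero. The first statement follows because $R_n^*/r_n$ is tight by Theorem 2. $\square$
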